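# A Sharp Local Stability Condition for Slow-Consensus Control of MTDC Systems with Unequal Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-terminal HVDC (MTDC) grid can share current optimally and regulate a weighted average voltage by means of two consensus filters. The objectives determine two gains at each bus, and these generally differ between buses. We ask how much they may differ before slow consensus destabilizes the grid. The lines are assumed resistive, and the communication weights equal to the line conductances. Let $p_i$ and $k_i$ be the per-unit gains of bus $i$. We show that sufficiently slow consensus is stable on every connected grid whose buses satisfy
$$(1+p_i+k_i)(1+p_i^{-1}+k_i^{-1})<\tfrac{81+36\sqrt6}{5},$$
and that no larger constant has this property. The required bound on the consensus gains depends only on the margin in this inequality and on upper bounds for the conductance and capacitance at a bus. Below the threshold, we also find the exact worst-case damping ratio of the slow modes in the slow-consensus limit. Finally, paths are shown to be the only topologies on which slow consensus is stable for all resistances and gains.

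## I. Introduction

When several HVDC terminals are joined into one grid, every change in load has to be divided among the converters while the DC voltages are kept near their nominal values. The converters differ in size and operating cost, so they should not all respond alike. The grid also changes as terminals are added and lines are disconnected. A stability condition is therefore most useful if each terminal can check it alone.

Droop control needs no communication, but it leaves static errors. The distributed controller in [3] achieves optimal current sharing, at the price of assigning voltage regulation to one terminal. Andreasson, Dimarogonas, Sandberg and Johansson [1] removed this restriction by adding a second consensus filter. If their closed loop is stable, the proportional gains determine how current is shared, and the voltage gains determine which average voltage is regulated.

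The stability condition in [1], like the one for the same controller in [2], assumes equal proportional gains. This corresponds to equal costs. The condition involves eigenvalues of network-wide matrices, and it is interpreted in [1] as a requirement that consensus be slow. It leaves open whether slow consensus is safe when the terminals differ.

Network-induced instability is known for other DC controllers. In [4] the dynamics are governed by a product of two Laplacians and one diagonal matrix. This product can be unstable, but not when the Laplacians coincide. In [5], a forest expansion shows how the allocation of weak communication links can destabilize a given operating point of a lossy microgrid. On the algebraic side, products of three or more positive definite matrices can have nonreal eigenvalues [6], and the conditioning needed to produce a rotation is studied in [7]. These works do not give a bound on the gains of [1] that holds for all grids.

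In this paper we determine such a bound, with the optimal constant. We keep the assumption of the stability theorem in [1] that the communication and electrical Laplacians coincide. The slow modes are then governed by a product that contains the Laplacian three times (Theorem 1). This product can be made unstable on every topology except a path (Theorem 2). However, its eigenvalues lie in a sector determined by one number per bus, and we find the smallest such sector (Theorem 3). This leads to the main result, a sharp local stability condition with consensus gains that need not decrease as the grid grows (Theorem 4).

The proof uses one multiplier common to all buses. This idea comes from integral quadratic constraints [8] and from the phase analysis of heterogeneous networks [9], [10]. Our contribution to it is an explicit multiplier, together with grids showing that the resulting bound is attained.

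Section II fixes the notation, and Section III describes the model and the problem. The results are stated and proved in Section IV and illustrated in Section V. Section VI discusses their limitations.

## II. Notation

All graphs are undirected and connected, with $n\ge2$ vertices. The weighted Laplacian is $\mathcal L=\mathcal BW\mathcal B^T$, where $\mathcal B$ is the incidence matrix and $W$ is the diagonal matrix of positive edge weights. The vector of $n$ ones is $1_n$, and $\mathbb C^-$ is the open left half plane. The imaginary unit is $\mathrm i$, and arguments lie in $(-\pi,\pi]$.

We write $X^*$ for the conjugate transpose, and $X[\mathcal I,\mathcal J]$ for the submatrix with rows $\mathcal I$ and columns $\mathcal J$. For Hermitian $X$, the notation $X>0$ ($X\ge0$) means positive (semi)definite. Vector norms are Euclidean, and matrix norms are the induced ones.

## III. Model and problem setup

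A *grid* consists of a graph with line resistances $R_{ij}>0$ and bus capacitances $C_i>0$. Let $\mathcal L$ be the Laplacian with weights $1/R_{ij}$, and let $C=\operatorname{diag}(C_i)$. (In [1], $C$ denotes the inverse of this matrix.) With constant injections $I^{\rm inj}$, the plant and the controller of [1] are
$$
\begin{aligned}
C\dot V&=-\mathcal LV+I^{\rm inj}+u,\\
u&=P(\hat V+\bar V-V),\\
\dot{\hat V}&=-\gamma\mathcal L(\hat V+\bar V-V),\\
\dot{\bar V}&=-K(V-V^{\rm nom})-\delta\mathcal L\bar V .
\end{aligned}\tag{1}
$$
Here $P=\operatorname{diag}(p_i)>0$ and $K=\operatorname{diag}(k_i)>0$ are the matrices called $K^P$ and $K^V$ in [1], and $\gamma,\delta>0$ are the consensus gains. In the state $(\bar V,\hat V,V)$, the system matrix is
$$
A=\begin{bmatrix}-\delta\mathcal L&0&-K\\-\gamma\mathcal L&-\gamma\mathcal L&\gamma\mathcal L\\C^{-1}P&C^{-1}P&-C^{-1}(\mathcal L+P)\end{bmatrix}.
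$$
The controller has two objectives.

**Objective 1.** The weighted voltage error $\sum_ik_i(V_i-V_i^{\rm nom})$ tends to zero.

**Objective 2.** The input $u$ tends to the minimizer of $\frac12\sum_if_iu_i^2$ subject to $1_n^T(I^{\rm inj}+u)=0$, where the costs $f_i$ are proportional to $1/p_i$.

We call (1) *stable* if zero is an algebraically simple eigenvalue of $A$ and all other eigenvalues lie in $\mathbb C^-$. The zero mode corresponds to the conserved quantity $1_n^T\hat V$. A stable system therefore converges to an equilibrium, and both objectives are met [1, Theorem 1].

We say that (1) is *stable under slow consensus* if it is stable for all sufficiently small $\gamma,\delta>0$. It is *unstable under slow consensus* if $A$ has an eigenvalue with positive real part for all sufficiently small $\gamma,\delta>0$.

**Remark 1.** For any base values $p_0,k_0>0$, the substitution
$$(P,K,\mathcal L,C,\gamma,\delta)\mapsto\Big(\frac P{p_0},\frac K{k_0},\frac{\mathcal L}{p_0},\frac{k_0C}{p_0},\frac{p_0\gamma}{k_0},\frac{p_0\delta}{k_0}\Big)$$
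replaces $A$ by $A/k_0$. We may thus regard all quantities as per-unit values, with freely chosen bases common to all buses.

We measure how far bus $i$ is from the base values by
$$\Phi_i=(1+p_i+k_i)(1+p_i^{-1}+k_i^{-1}).\tag{2}$$
This is nine times the ratio of the arithmetic mean to the harmonic mean of $1,p_i,k_i$. Hence $\Phi_i\ge9$, with equality only for $p_i=k_i=1$.

## IV. Distributed MTDC control with unequal gains

We first show that stability under slow consensus is governed by the matrix
$$S=K^{-1}\mathcal L^2P^{-1}\mathcal L .\tag{3}$$

**Theorem 1.** *Zero is an algebraically simple eigenvalue of $S$, and of $A$ for all $\gamma,\delta>0$. Let $\mu_1,\dots,\mu_{n-1}$ be the other eigenvalues of $S$. As $(\gamma,\delta)\to(0,0)$ with the grid, $P$ and $K$ fixed, $2n$ eigenvalues of $A$ converge to points of $\mathbb C^-$. The remaining nonzero eigenvalues are*
$$-\gamma\delta(\mu_j+o(1)),\qquad j=1,\dots,n-1.$$
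*Hence (1) is stable under slow consensus if $\operatorname{Re}\mu_j>0$ for all $j$, and unstable under slow consensus if $\operatorname{Re}\mu_j<0$ for some $j$.*

*Proof.* Taking the Schur complement of the two controller blocks gives, as in [1],
$$\det(sI-A)=\det(C^{-1}P)\det Q(s),$$
where
$$Q(s)=(sI+\delta\mathcal L)(sI+\gamma\mathcal L)P^{-1}(sC+\mathcal L)+s(sI+\delta\mathcal L+K).\tag{4}$$

If $\mathcal L^2P^{-1}\mathcal Lx=0$, then $\mathcal Lx=aP1_n$ for some scalar $a$. Multiplying by $1_n^T$ gives $a=0$. Thus $\mathcal L^2P^{-1}\mathcal L$ has rank $n-1$, and its adjugate is a nonzero multiple of $1_n1_n^T$. By Jacobi's formula, the derivative of $\det Q$ at zero is a nonzero multiple of $1_n^TQ'(0)1_n=1_n^TK1_n>0$. The same argument applies to $\det(\sigma K+\mathcal L^2P^{-1}\mathcal L)$. This proves the first claim.

At $\gamma=\delta=0$ we have $Q(s)=sP^{-1}N(s)$, where
$$N(s)=s^2C+s(\mathcal L+P)+PK.\tag{5}$$
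For every complex $x\ne0$, the quadratic $x^*N(s)x$ has positive coefficients. So all $2n$ roots of $\det N$ lie in $\mathbb C^-$, and $2n$ eigenvalues of $A$ converge to them. Furthermore,
$$\frac{Q(\gamma\delta\sigma)}{\gamma\delta}=(\gamma\sigma I+\mathcal L)(\delta\sigma I+\mathcal L)P^{-1}(\gamma\delta\sigma C+\mathcal L)+\sigma(\gamma\delta\sigma I+\delta\mathcal L+K)$$
converges to $K(S+\sigma I)$, locally uniformly in $\sigma$. Hurwitz's theorem, applied to the determinants, gives the other $n$ eigenvalues. ∎

**Remark 2.** If $P$ or $K$ is a multiple of the identity, then $S$ has the spectrum of a positive diagonal matrix times $\mathcal L^3$. This spectrum is real and nonnegative. Slow consensus is therefore stable in the equal-cost case of [1], and it can fail only if both gains vary across the buses.

The next theorem identifies the topologies on which it can fail.

**Theorem 2.** *If the graph is a path, then (1) is stable under slow consensus for all resistances, capacitances and gains $P,K$. On every other graph there are resistances and gains for which (1) is unstable under slow consensus, for any capacitances.*

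*Proof.* A matrix is totally nonnegative if all its minors are nonnegative. Nonnegative diagonal and bidiagonal matrices have this property, and it is preserved under products. A square totally nonnegative matrix has only real nonnegative eigenvalues [11].

Number the buses of a path consecutively, and let $\Sigma=\operatorname{diag}((-1)^i)$. Then $T=\Sigma\mathcal L\Sigma=|\mathcal B|W|\mathcal B|^T$ is totally nonnegative, where $|\mathcal B|$ is the entrywise absolute value. So is $\Sigma S\Sigma=K^{-1}T^2P^{-1}T$. The first claim follows from Theorem 1.

For the second claim we use a scaling argument familiar from the theory of D-stability. Suppose that two index sets of the same size $h$ satisfy
$$\det\mathcal L^2[\mathcal I,\mathcal J]\,\det\mathcal L[\mathcal I,\mathcal J]<0.\tag{6}$$
Put $k_i=1$ on $\mathcal I$ and $p_j=1$ on $\mathcal J$, and let all other gains tend to infinity. By the Cauchy–Binet formula, the sum of the principal minors of $S$ of order $h$ tends to the left side of (6). For large enough gains, $\det(\sigma I+S)$ thus has a negative coefficient. A real monic polynomial with all roots in the closed left half plane has nonnegative coefficients. So $S$ has an eigenvalue with negative real part, and Theorem 1 applies.

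It remains to arrange (6). A connected graph that is not a path either has a vertex of degree at least three or is a cycle.

In the first case, let bus 1 have neighbors 2, 3 and 4, with conductances 1, 1 and 4. Set all other conductances to zero for the moment. For $\mathcal I=\{1,2\}$ and $\mathcal J=\{1,3\}$,
$$\mathcal L[\mathcal I,\mathcal J]=\begin{bmatrix}6&-1\\-1&0\end{bmatrix},\qquad\mathcal L^2[\mathcal I,\mathcal J]=\begin{bmatrix}54&-7\\-7&1\end{bmatrix}.$$
The determinants are $-1$ and $5$. By continuity, (6) still holds when the other lines have small positive conductances.

In the second case, give the line $(1,n)$ conductance $\eta$ and the lines $(i,i+1)$ conductance 1. Take $\mathcal I=\{1,\dots,n-2\}$ and $\mathcal J=\{3,\dots,n\}$. Expansion along the first row gives $\det\mathcal L[\mathcal I,\mathcal J]=-\eta$. At $\eta=0$, the matrix $\mathcal L^2[\mathcal I,\mathcal J]$ is lower triangular with unit diagonal. Hence (6) holds for small $\eta>0$. ∎

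By Theorem 2, any guarantee for general grids must restrict the gains. To state the restriction, define for $\alpha\in(0,\pi]$
$$\beta=\frac{\pi-\alpha}3,\qquad\rho=\sqrt{1-\frac1{4\cos^2\beta}},\qquad M=\frac{1+2\rho}{1-\rho},\tag{7}$$
and
$$\Gamma(\alpha)=(M+2)(2+M^{-1})=9+\frac{18\rho^2}{(1-\rho)(1+2\rho)}.\tag{8}$$
As $\alpha$ increases from $0$ to $\pi$, the number $M$ increases continuously from $1$ to $10+6\sqrt3$. So $\Gamma$ is continuous and strictly increasing, with limit 9 at $\alpha=0$. At $\alpha=\pi/2$ we have $\rho=\sqrt{2/3}$, $M=7+3\sqrt6$ and
$$\Phi^\star:=\Gamma(\pi/2)=\frac{81+36\sqrt6}5\approx33.84 .$$

**Theorem 3.** *Let $\alpha\in(0,\pi]$.*

1. *On any grid, if $\Phi_i\le\Gamma(\alpha)$ for all $i$, then every nonzero eigenvalue $\mu$ of $S$ satisfies $|\arg\mu|\le\alpha$.*
2. *If $M$ in (7) is rational, there are a grid and gains with $\Phi_i=\Gamma(\alpha)$ for all $i$, such that $S$ has a nonzero eigenvalue with argument $\alpha$.*

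**Remark 3.** The angles with rational $M$ are dense, so the sector is optimal for every $\alpha$. By Theorem 1, $\cos(\arg\mu)$ is the limiting damping ratio of a slow mode. Its infimum over all grids and gains with $\max_i\Phi_i\le\Gamma(\alpha)$ is therefore exactly $\cos\alpha$.

The proof rests on two lemmas. Let $Z$ be the cyclic shift $Z(x_1,x_2,x_3)^T=(x_2,x_3,x_1)^T$.

**Lemma 1.** *There is a unitary $3\times3$ matrix $U$, depending continuously on $\alpha\in(0,\pi]$, with the following properties.*

1. *The matrix $H=-e^{-\mathrm i\alpha/3}UZ^{-1}$ satisfies $H+H^*\ge0$.*
2. *For every positive diagonal $\Delta$ with $\operatorname{tr}\Delta\operatorname{tr}\Delta^{-1}<\Gamma(\alpha)$, we have $U\Delta+\Delta U^*>0$.*

*Proof.* Since $0\le\beta<\pi/3$, we can define $\psi\in[0,\pi/2)$ by $\sin\psi=\frac2{\sqrt3}\sin\beta$. Put
$$\varphi_0=\beta+\frac\pi6,\qquad\varphi_1=\psi,\qquad\varphi_2=\beta-\frac\pi6 .$$
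Let $\omega=e^{2\pi\mathrm i/3}$. For $m=0,1,2$, let $U$ act as multiplication by $w_m=e^{-\mathrm i\varphi_m}$ on the eigenspace of $Z$ with eigenvalue $\omega^m$. Then $U$ is unitary, and $U_{jl}=\frac13\sum_mw_m\omega^{m(j-l)}$.

Since $\alpha/3=\pi/3-\beta$, the normal matrix $H$ has the eigenvalues $\mathrm i$, $e^{\mathrm i(\beta-\psi)}$ and $-\mathrm i$. Their real parts are nonnegative, which proves the first property.

For the second property, write $\Delta=\operatorname{diag}(d_1,d_2,d_3)$ and $\Phi=\operatorname{tr}\Delta\operatorname{tr}\Delta^{-1}$. Let $\chi=2\beta+\psi$, so that $\det U=e^{-\mathrm i\chi}$. With $X=\Delta^{-1}U\Delta U$,
$$U\Delta+\Delta U^*=\Delta(I+X)U^*,\qquad\det X=e^{-2\mathrm i\chi},\qquad\operatorname{tr}X^{-1}=\overline{\operatorname{tr}X}.$$
Every invertible $3\times3$ matrix satisfies $\det(I+X)=1+\operatorname{tr}X+\det X\,(1+\operatorname{tr}X^{-1})$. Hence
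$$\frac{\det(U\Delta+\Delta U^*)}{\det\Delta}=2\operatorname{Re}\big[e^{\mathrm i\chi}(1+\operatorname{tr}X)\big].$$
For all $j\ne l$, the product $U_{jl}U_{lj}$ has the same value
$$b=\frac19\Big(\sum_mw_m^2-\sum_{m<m'}w_mw_{m'}\Big).$$
Therefore $\operatorname{tr}X=\sum_{j,l}U_{jl}U_{lj}\,d_l/d_j=\operatorname{tr}U^2+b(\Phi-9)$. Comparison with the case $\Delta=I$ gives
$$\frac{\det(U\Delta+\Delta U^*)}{\det\Delta}=\det(U+U^*)+2\operatorname{Re}(e^{\mathrm i\chi}b)\,(\Phi-9).\tag{9}$$

To evaluate the two constants, put $c=2\cos\beta$. Then $c^2(1-\rho^2)=1$ and $\sqrt3\cos\psi=c\rho$. We obtain
$$\det(U+U^*)=8\prod_m\cos\varphi_m=2(c^2-1)\cos\psi=2c^2\rho^2\cos\psi$$
and
$$
\begin{aligned}
9\operatorname{Re}(e^{\mathrm i\chi}b)&=\sum_m\cos(\chi-2\varphi_m)-\sum_m\cos\varphi_m\\
&=\cos(2\beta-\psi)-\sqrt3\cos\beta\\
&=\cos\psi\,\big(\cos2\beta-\sqrt3\cos\beta\cos\psi\big)\\
&=-\tfrac12c^2(1-\rho)(1+2\rho)\cos\psi .
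\end{aligned}
$$
Substituting these in (9) and using (8) yields
$$\frac{\det(U\Delta+\Delta U^*)}{\det\Delta}=\frac{c^2\cos\psi}9(1-\rho)(1+2\rho)\big(\Gamma(\alpha)-\Phi\big).\tag{10}$$

Now let $\Phi<\Gamma(\alpha)$, and consider $\Delta^t$ for $0\le t\le1$. The quantity
$$\operatorname{tr}\Delta^t\operatorname{tr}\Delta^{-t}=3+2\sum_{j<l}\cosh\big(t\log(d_j/d_l)\big)$$
is nondecreasing in $t$. By (10), the Hermitian matrix $U\Delta^t+\Delta^tU^*$ is nonsingular for all these $t$. It is positive definite at $t=0$, because $|\varphi_m|<\pi/2$. So it is positive definite at $t=1$. ∎

The second lemma turns this property of single buses into an inequality for the whole grid. Let $\Delta_i=\operatorname{diag}(k_i,p_i,1)$, so that $\Phi_i=\operatorname{tr}\Delta_i\operatorname{tr}\Delta_i^{-1}$.

**Lemma 2.** *Let $\zeta=re^{\mathrm i\alpha/3}$ with $r>0$ and $\alpha\in(0,\pi]$, and let $U$ be as in Lemma 1. Suppose that $U\Delta_i+\Delta_iU^*\ge2\nu I$ for all $i$, where $\nu>0$. For $y=(y_1,y_2,y_3)\in\mathbb C^{3n}$, define $e=(e_1,e_2,e_3)$ by*
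$$e_1=Py_2-\zeta^{-1}\mathcal Ly_1,\qquad e_2=y_3-\zeta^{-1}\mathcal Ly_2,\qquad e_3=Ky_1-\zeta^{-1}\mathcal Ly_3 .\tag{11}$$
*Then $\|e\|\ge\nu\|y\|$.*

*Proof.* Let $Y$ and $E$ be the $3\times n$ matrices with rows $y_j^T$ and $e_j^T$, and let a subscript $i$ denote the $i$th column. Then (11) reads $E_i=Z\Delta_iY_i-\zeta^{-1}(Y\mathcal L)_i$. Multiplying by $Y_i^*UZ^{-1}$ and summing over the buses gives
$$\sum_iY_i^*UZ^{-1}E_i=\sum_iY_i^*U\Delta_iY_i+\frac1r\operatorname{tr}(HY\mathcal LY^*).$$
The sum on the right has real part at least $\nu\|y\|^2$. The last term has nonnegative real part, since $H+H^*\ge0$ and $Y\mathcal LY^*\ge0$. The left side has modulus at most $\|y\|\|e\|$, since $UZ^{-1}$ is unitary. ∎

*Proof of Theorem 3.* 1) Suppose that $Sx=\mu x$ with $x\ne0$, $\mu\neq0$ and $\alpha'=|\arg\mu|>\alpha$. As $S$ is real, we may assume that $\arg\mu=\alpha'$. Since $\Phi_i\le\Gamma(\alpha)<\Gamma(\alpha')$, Lemma 1 shows that the hypothesis of Lemma 2 holds at the angle $\alpha'$ for some $\nu>0$. Take $\zeta=|\mu|^{1/3}e^{\mathrm i\alpha'/3}$ and
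$$y_1=x,\qquad y_2=\zeta^{-1}P^{-1}\mathcal Ly_1,\qquad y_3=\zeta^{-1}\mathcal Ly_2 .$$
Then $e=0$ and $y\ne0$, which contradicts Lemma 2.

2) Write $M=n_1/n_2$ with positive integers $n_1,n_2$, and put $n_3=n_1$. Form three groups of buses as follows.

| Group | Number of buses | $k_i$ | $p_i$ |
|---|---|---|---|
| 1 | $n_1$ | $1/M$ | $1$ |
| 2 | $n_2$ | $M$ | $M$ |
| 3 | $n_3$ | $1$ | $1/M$ |

Every bus has $\Phi_i=(M+2)(2+M^{-1})=\Gamma(\alpha)$. For $j\ne l$, join each bus of group $j$ to each bus of group $l$ by a line of resistance $n_jn_l$.

The vectors that are constant on each group form a three-dimensional subspace, which is invariant under $\mathcal L$, $P$ and $K$. On this subspace $\mathcal L$ acts as $3\operatorname{diag}(n_1,n_2,n_3)^{-1}\Pi$, where $\Pi=I-\frac131_31_3^T$. Hence $S$ acts as
$$(3/n_1)^3\,D_1\Pi D_2\Pi D_3\Pi,$$
where $D_j$ is the identity matrix with its $j$th diagonal entry replaced by $M$.

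We have $D_{j+1}=Z^{-1}D_jZ$ and $Z^3=I$, and $Z$ commutes with $\Pi$. Therefore
$$D_1\Pi D_2\Pi D_3\Pi=(D_1\Pi Z^{-1})^3.$$
The nonzero eigenvalues of $D_1\Pi Z^{-1}$ are those of $(\Pi D_1\Pi)Z^{-1}$ on the plane orthogonal to $1_3$. On that plane, $Z^{-1}$ is a rotation by $2\pi/3$, and $\Pi D_1\Pi$ is symmetric with eigenvalues $1$ and
$$q=\frac{2M+1}3=\frac{1+\rho}{1-\rho}.$$
Their product has determinant $q$ and trace $-(1+q)/2=-2\sqrt q\cos\beta$. Its eigenvalues are thus $-\sqrt q\,e^{\pm\mathrm i\beta}$, whose cubes are $q^{3/2}e^{\mp\mathrm i\alpha}$. ∎

Theorems 1 and 3 give stability for consensus gains below a bound that might depend on the whole grid. The main theorem shows that local data suffice for this bound too.

**Theorem 4.** *Consider (1), with $\Phi_i$ given by (2).*

1. *Let $9\le\bar\Phi<\Phi^\star$ and $\bar G,\bar C>0$. There is an $\varepsilon>0$, depending only on $\bar\Phi$, $\bar G$ and $\bar C$, with the following property. On any grid, of any size, whose buses all satisfy*
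$$\Phi_i\le\bar\Phi,\qquad\sum_{j\text{ adjacent to }i}\frac1{R_{ij}}\le\bar G,\qquad C_i\le\bar C,\tag{12}$$
*the system (1) is stable for all $\gamma,\delta\in(0,\varepsilon]$. In particular, Objectives 1 and 2 are met.*
2. *For every $\bar\Phi>\Phi^\star$ there are a graph, resistances and gains with $\max_i\Phi_i\le\bar\Phi$ for which (1) is unstable under slow consensus, for any capacitances.*

**Remark 4.** Each bus can check (12) from its own gains, its capacitance and its incident lines. No lower bound on the conductances or on the algebraic connectivity is needed. One tuning therefore serves every connected configuration that satisfies (12), provided that the communication weights follow the lines.

*Proof of Theorem 4.* 1) All constants below depend only on $\bar\Phi$, $\bar G$ and $\bar C$. Condition (12) gives $\|\mathcal L\|\le2\bar G$, and it confines $(p_i,k_i)$ to a fixed compact subset of $[\bar\Phi^{-1},\bar\Phi]^2$. Moreover, $\bar\Phi<\Gamma(\alpha)$ for $\alpha\in[\pi/2,\pi]$. By Lemma 1 and compactness, the hypothesis of Lemma 2 holds with a single constant $\nu>0$ for all these angles and all admissible gains.

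By Theorem 1, zero is a simple eigenvalue of $A$. Suppose that $A$ has an eigenvalue $s\ne0$ with $\operatorname{Re}s\ge0$. After conjugating if necessary, we can write
$$s=-\gamma\delta\zeta^3,\qquad\zeta=re^{\mathrm i\alpha/3},\qquad r>0,\quad\alpha\in[\pi/2,\pi].$$

We first bound $r$. Take a unit vector $x$ with $Q(s)x=0$. By (4) and (5),
$$N(s)x=-P\Big[\delta\mathcal L+\Big((\gamma+\delta)\mathcal L+\frac{\gamma\delta}s\mathcal L^2\Big)P^{-1}(sC+\mathcal L)\Big]x .$$
Since $|\gamma\delta/s|=r^{-3}$, there is a constant $c_1$ such that
$$\|N(s)x\|\le c_1(\varepsilon+r^{-3})(1+|s|).\tag{13}$$

On the other hand, $x^*N(s)x=a_2s^2+a_1s+a_0$, where $0<a_2\le\bar C$, $a_1\ge\bar\Phi^{-1}$ and $a_0\ge\bar\Phi^{-2}$. Since $\operatorname{Re}s\ge0$,
$$
\begin{aligned}
|x^*N(s)x|&=|s|\,|a_2s+a_1+a_0/s|\ge|s|/\bar\Phi,\\
|x^*N(s)x|&\ge|a_1s+a_0|-a_2|s|^2\ge\bar\Phi^{-2}-\bar C|s|^2 .
\end{aligned}
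$$
Use the second bound when $|s|^2\le1/(2\bar C\bar\Phi^2)$, and the first bound otherwise. This gives $\|N(s)x\|\ge c_2(1+|s|)$ for a constant $c_2>0$. If $\varepsilon\le c_2/(2c_1)$, comparison with (13) yields
$$r\le r_0:=(2c_1/c_2)^{1/3}.$$

Now let $(\bar V,\hat V,V)$ be an eigenvector of $A$ for $s$, and put
$$y_1=V,\qquad y_2=\zeta^{-1}(\hat V+\bar V-V),\qquad y_3=-\delta\zeta\bar V .$$
This change of variables is invertible, so $y\ne0$. Substituting the three block rows of the eigenvalue equation in (11) gives
$$e_1=-\gamma\delta\zeta^2Cy_1,\qquad e_2=-\delta\zeta y_1-\delta\zeta^2y_2,\qquad e_3=-\gamma\zeta^2y_3 .$$
Lemma 2 then implies
$$\nu\le\varepsilon^2\bar Cr_0^2+\varepsilon r_0+2\varepsilon r_0^2 .$$
This fails once $\varepsilon$ is below a positive bound depending only on $\nu$, $r_0$ and $\bar C$. For such $\varepsilon$ the eigenvalue $s$ cannot exist.

2) Choose $\alpha\in(\pi/2,\pi]$ with $M$ rational and $\Gamma(\alpha)\le\bar\Phi$. By Theorem 3, there are a grid and gains with $\Phi_i=\Gamma(\alpha)$ for which $S$ has an eigenvalue with negative real part. Since $S$ does not depend on $C$, Theorem 1 completes the proof. ∎

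## V. Examples

The following examples are obtained by direct calculation.

**A rule in terms of ratios.** Suppose that the costs $f_i$ differ by a factor of at most 21, and that the same holds for the voltage gains. Choose the bases in Remark 1 so that $p_i,k_i\in[1/\tau,\tau]$, where $\tau=\sqrt{21}$. The function (2) is convex in $(\log p_i,\log k_i)$, so its maximum over this square is attained at a corner. This gives
$$\Phi_i\le(1+\tau+\tau^{-1})^2<33.66<\Phi^\star .$$
Hence (1) is stable under slow consensus on every grid.

**A damping specification.** At $\alpha=\pi/4$ we have $M=4+3\sqrt2$ and $\Gamma(\alpha)=9(1+\sqrt2)\approx21.73$. This is the largest bound on the numbers $\Phi_i$ that guarantees a limiting damping ratio of at least $1/\sqrt2$ for the slow modes on every grid.

**An unstable grid near the threshold.** Take $M=15$ in the proof of Theorem 3, with groups of 15, 1 and 15 buses. Every bus has $\Phi_i=527/15\approx35.13$, which is less than 4% above $\Phi^\star$. Here $\cos\beta=17/(2\sqrt{93})$, so $\alpha\approx95.4^\circ$. This 31-bus grid has a growing oscillation for all sufficiently small $\gamma$ and $\delta$.

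**An unstable three-bus ring.** Let the lines $(1,2)$, $(2,3)$ and $(1,3)$ have conductances 5, 5 and 1. Then
$$\mathcal L=\begin{bmatrix}6&-5&-1\\-5&10&-5\\-1&-5&6\end{bmatrix},\qquad\mathcal L^2=\begin{bmatrix}62&-75&13\\-75&150&-75\\13&-75&62\end{bmatrix}.$$
With $K^{-1}=\operatorname{diag}(1+t,1,1)$ and $P^{-1}=\operatorname{diag}(1,1,1+t)$,
$$\operatorname{tr}S=3718+1468t-13t^2 .$$
At $t=116$ the trace is $-922$, so (1) is unstable under slow consensus. The factor 21 in the first example thus cannot be replaced by 117.

## VI. Discussion and Conclusions

For the two-filter controller of [1], slow consensus does not guarantee stability when both gains vary across the buses. This holds even when the communication network copies the electrical one, and on every topology other than a path. For such matched networks with resistive lines, the local condition $\Phi_i<(81+36\sqrt6)/5$ restores the guarantee, and its constant is optimal.

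The optimality is a worst-case statement over all grids. A particular grid may be stable far outside the condition, and Theorem 1 is then the appropriate test. We have not decided the boundary case $\max_i\Phi_i=\Phi^\star$, and we have not optimized the bound $\varepsilon$. For a rule stated only as a common bound on the two gain ratios, we have shown that the critical value lies between 21 and 117, but we have not determined it. Extensions to inductive lines and to communication weights that only approximate the conductances remain to be studied.

## References

[1] M. Andreasson, D. V. Dimarogonas, H. Sandberg and K. H. Johansson. Control of MTDC transmission systems under local information. arXiv:1406.5839, 2014.

[2] M. Andreasson, D. V. Dimarogonas, H. Sandberg and K. H. Johansson. Distributed controllers for multi-terminal HVDC transmission systems. arXiv:1411.1864, 2014.

[3] M. Andreasson, M. Nazari, D. V. Dimarogonas, H. Sandberg, K. H. Johansson and M. Ghandhari. Distributed voltage and current control of multi-terminal high-voltage direct current transmission systems. arXiv:1311.5144, 2013.

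[4] M. Tucci, L. Meng, J. M. Guerrero and G. Ferrari-Trecate. A consensus-based secondary control layer for stable current sharing and voltage balancing in DC microgrids. arXiv:1603.03624, 2016.

[5] X. Chen, K. Terhorst-Kluge, L. Dörschel and H. Vallery. Distributed economic dispatch in lossy DC microgrids: A determinant identity and price feedback across weakly communicating areas. arXiv:2612.42762.

[6] C. S. Ballantine. Products of positive definite matrices III. *Journal of Algebra*, 10, 1968.

[7] M. Abdelgalil and T. T. Georgiou. The factorization of matrices into products of positive definite factors. arXiv:2507.12560, 2025.

[8] A. Megretski and A. Rantzer. System analysis via integral quadratic constraints. *IEEE Transactions on Automatic Control*, 42(6), 1997.

[9] D. Wang, W. Chen and L. Qiu. Synchronization of diverse agents via phase analysis. arXiv:2211.04261, 2022.

[10] Diversity and interaction quality of a heterogeneous multi-agent system applied to a synchronization problem. arXiv:2507.19631, 2025.

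[11] S. M. Fallat and C. R. Johnson. *Totally Nonnegative Matrices*. Princeton University Press, 2011.
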